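\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vpsi}{\bm{\psi}}
\newcommand{\vphi}{\bm{\phi}}
\newcommand{\cF}{\mathcal{F}}
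\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Refine}{\mathrm{Refine}}

\begin{document}

\title{A Sharp Coherence Threshold for\\ Identifying Unused RF Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive whitespace detection asks for one unused block of a signal with at most $K$ used blocks. In terms of the block coherence $\mu$, known worst-case guarantees for general sensing matrices stop at $K\mu\approx1/2$, where the entire support can still be recovered. We show that, for matrices of bounded spectral norm and bounded block size, the threshold for finding an unused block is $K\mu=\sqrt2-1/2\approx0.914$. Below this value, a deterministic polynomial-time algorithm certifies all but $O(K)$ blocks as unused, for any dynamic range. For large $K$, it only needs the used blocks to exceed the noise norm by a factor close to one, which is optimal. Above this value, there are tight frames for which every detector errs almost as often as a blind guess, even without noise.
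\end{abstract}

\section{Introduction}

A radio that shares the radio-frequency (RF) spectrum with other services must find an idle channel before it transmits. Compressive sensing (CS) lets it observe many channels from few measurements. Most CS algorithms, however, are built to locate all active channels, whereas the radio needs only one inactive channel. This raises the question of whether the second task can be solved with certainty when the first cannot.

Yoo \emph{et al.}~\cite{yoo} introduced zero-detection group thresholding (ZD-GroTh), which returns the block least correlated with the measurements, and analyzed it for random supports. Sharma and Murthy~\cite{sharma} studied a related probabilistic problem, with applications to group testing. The work closest to ours is by G\"on\"ulta\c{s} \emph{et al.}~\cite{lmp}, who proved a worst-case guarantee for ZD-GroTh and used it to motivate least matching pursuit (LMP). For orthonormal blocks, their condition \cite[Prop.~1]{lmp} is
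\begin{align}\label{eq:old}
(2\delta-1)\mu+2\eta/\|\vx_{\min}\|_2<1.
\end{align}
Here, $\mu$ is the block coherence, $\eta$ bounds the noise norm, and $\vx_{\min}$ is the weakest used block. The dynamic range $\delta$ is at least the number of used blocks and can be arbitrarily large.

One may replace $\delta$ in~\eqref{eq:old} by the sparsity $K$ by recovering the support with block orthogonal matching pursuit (BOMP)~\cite{eldar}, \cite[Thm.~2]{benhaim}. To our knowledge, this is the largest sparsity range for which a worst-case coherence guarantee is available for general matrices. Larger ranges are known for special matrices, such as unions of orthonormal bases~\cite{elad,gribonval,dragotti}. Abo Khamis \emph{et al.}~\cite{abokhamis} bound the number of sparse approximations with limited overlap. Whitespace detection needs control of the union of \emph{all} consistent supports, which such bounds do not give.

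\subsection{Contributions}
We improve \cite[Prop.~1]{lmp} in three steps. First, we weaken its condition for ZD-GroTh itself, for all matrices and problem sizes. Second, and mainly, we propose \emph{branching matching pursuit} (BrMP). For large compressive matrices of bounded spectral norm and block size, and in the limit of small $\mu$, BrMP replaces~\eqref{eq:old} by the two separate conditions
\begin{align}\label{eq:new}
K\mu<\sqrt2-\tfrac12\quad\text{and}\quad \eta/\|\vx_{\min}\|_2<1.
\end{align}
The dynamic range no longer appears, and the sparsity range includes cases in which no algorithm can recover the support. Third, we prove that no detector improves either constant in~\eqref{eq:new}, and that the assumption on the spectral norm cannot be dropped.

\subsection{Notation}
Vectors and matrices are set in boldface, and $\|\cdot\|_2$ is the Euclidean or spectral norm. For a vector $\vv$ with blocks $\vv_j$, we use the mixed norms $\|\vv\|_1=\sum_j\|\vv_j\|_2$ and $\|\vv\|_\infty=\max_j\|\vv_j\|_2$. For a set $\cT$ of block indices, $\vv_\cT$ is obtained by zeroing the blocks outside $\cT$. For a square matrix $\bE$, we obtain $\bE_\cT$ by zeroing the block rows and block columns outside $\cT$. We write $(t)_+=\max\{t,0\}$.

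\section{System Model and Coherence Parameters}
This section fixes the measurement model, which is that of~\cite{lmp}, and the matrix parameters that enter our guarantees.

\subsection{Block-Sparse Signals and Whitespace Detection}
We observe $\vy=\bA\vx+\vn\in\CC^M$ with $\|\vn\|_2\le\eta$. The matrix $\bA=[\bA_1,\ldots,\bA_B]\in\CC^{M\times N}$ has $B$ blocks, each of full column rank and with at most $d$ columns. The set of used blocks $\cU=\{j:\vx_j\ne\mathbf0\}$ has at most $K$ elements, where $1\le K<B$. A detector is given $\bA$, $\vy$, $K$, and $\eta$, and succeeds if it returns an index outside $\cU$. For $\vx\neq\mathbf0$, we set $\|\vx_{\min}\|_2=\min_{j\in\cU}\|\vx_j\|_2$ and $\delta=\|\vx\|_1/\|\vx_{\min}\|_2$.

\subsection{Coherence and Frame Bound}
We orthonormalize each block by setting
\begin{align*}
\bQ_j=\bA_j(\bA_j^H\bA_j)^{-1/2},\quad \vu_j=(\bA_j^H\bA_j)^{1/2}\vx_j .
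\end{align*}
With $\bQ=[\bQ_1,\ldots,\bQ_B]$, we then have $\vy=\bQ\vu+\vn$ and $\|\vu_j\|_2=\|\bA_j\vx_j\|_2$.

\begin{definition}
The block coherence and the frame bound are
\begin{align*}
\mu=\max_{i\ne j}\|\bQ_i^H\bQ_j\|_2\quad\text{and}\quad\rho=\|\bQ\|_2^2\ge1.
\end{align*}
As in~\cite{lmp}, $\mu_B=\max_{i\ne j}\|\bQ_i^H\bA_j\|_2$, and $\sigma_{\min}$ is the smallest singular value of any block $\bA_j$.
\end{definition}

We have $\mu\le\mu_B/\sigma_{\min}$, with equality for orthonormal blocks. If $\bQ$ is a tight frame, i.e., $\bQ\bQ^H=\rho\bI$, then $\rho$ is the undersampling factor $N/M$. Furthermore,
\begin{align*}
N^2/M\le\|\bQ^H\bQ\|_F^2\le N+(B-1)N\mu^2,
\end{align*}
which is the block form of the Welch bound~\cite{welch}. It gives
\begin{align}\label{eq:welch}
B>(N/M-1)K^2\quad\text{whenever } K\mu<1.
\end{align}

\section{BrMP: Branching Matching Pursuit}
We first use the frame bound to sharpen the guarantee for ZD-GroTh. We then state our main result and describe the algorithm behind it.

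\subsection{Improved Guarantee for ZD-GroTh}
ZD-GroTh returns an index $j$ that minimizes $\|\bQ_j^H\vy\|_2$. The analysis in~\cite{lmp} allows all unused blocks to see the worst possible interference at once, and the frame bound limits this. Appendix~\ref{app:zd} proves the following result.

\begin{prop}\label{prop:zd}
Let $I=\mu_B\|\vx\|_1+\|\vn\|_2$. ZD-GroTh returns an unused block if
\begin{align}\label{eq:zd}
I+\min\Big\{I,\sqrt{\rho/B}\,\|\vy\|_2\Big\}<(\sigma_{\min}+\mu_B)\|\vx_{\min}\|_2 .
\end{align}
\end{prop}

Replacing the minimum by $I$ gives exactly \cite[Prop.~1]{lmp}. To see the gain, suppose that the blocks are orthonormal, that $K\mu<1$, and that the norms of the used blocks are within a factor $c$ of each other. Then $\|\vy\|_2\le c\sqrt{2K}\|\vx_{\min}\|_2+\eta$, so it suffices that
\begin{align}\label{eq:zdsimple}
(\delta-1)\mu+\eta/\|\vx_{\min}\|_2<1-3c\sqrt{\rho K/B}.
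\end{align}
For $B\gg c^2\rho K$, both factors of two in~\eqref{eq:old} disappear. A single weak transmitter still violates~\eqref{eq:zdsimple}, however.

\subsection{A Guarantee for Arbitrary Dynamic Range}
BrMP flags a set $\cF$ of blocks that might be in use and declares the others unused. Our main result, proved in Appendix~\ref{app:main}, is as follows.

\begin{thm}\label{thm:main}
Let $0<\varepsilon\le1/10$. There is a number $C$, depending only on $\varepsilon$, $\rho$, and $d$, such that the following holds. If
\begin{align}\label{eq:main}
K\mu\le\sqrt2-\tfrac12-\varepsilon,
\end{align}
then BrMP returns a set $\cF$ with $|\cF|\le CK$, and every $j\notin\cF$ satisfies
\begin{align}\label{eq:noise}
\|\bA_j\vx_j\|_2\le\Big(1+\varepsilon+\frac{200}{\varepsilon^2}\sqrt{\frac\rho K}\,\Big)\eta .
\end{align}
In particular, if $B>CK$ and $\min_{j\in\cU}\|\bA_j\vx_j\|_2$ exceeds the right-hand side of~\eqref{eq:noise}, then BrMP identifies at least $B-CK$ unused blocks and makes no error. The algorithm is deterministic. For fixed $\varepsilon$, $\rho$, and $d$, it uses a number of arithmetic operations and eigendecompositions that is polynomial in $M$ and $N$.
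\end{thm}

Without noise, Theorem~\ref{thm:main} places no condition on the amplitudes: one set of $CK$ blocks contains the support of every $K$-block-sparse solution of $\bA\vx=\vy$. The requirement $B>CK$ is automatic for large compressive systems. Indeed, if $N>M$, then~\eqref{eq:welch} shows that the fraction of flagged blocks is less than $C/\sqrt{(N/M-1)B}$. Since $K$ is only an upper bound on $|\cU|$, we may take it as large as~\eqref{eq:main} permits. The factor in~\eqref{eq:noise} is then $1+\varepsilon+O(\sqrt\mu)$, which yields~\eqref{eq:new}.

Our proof bounds $\log C$ by a polynomial in $1/\varepsilon$, $\rho$, and $d$. This constant is very large. Theorem~\ref{thm:main} therefore locates an asymptotic threshold, and Proposition~\ref{prop:zd} is the statement to use for small systems.

\subsection{The Algorithm}
BrMP runs BOMP for as long as each choice is provably correct, and follows a bounded number of alternatives otherwise. Let $\bE=\bQ^H\bQ-\bI$ and
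\begin{gather*}
\gamma=\varepsilon/10,\quad \kappa=17\rho^2/\gamma^2,\quad \Lambda=50\sqrt\rho/\gamma^2,\\
e_0=\gamma^{-2}\sqrt{\rho/K}\,\eta,\quad e_1=\gamma\eta+e_0 .
\end{gather*}
For an estimate $\vw$ of $\vu$ and an error level $e\ge0$, define
\begin{align*}
\vz(\vw)&=\vw+\bQ^H(\vy-\bQ\vw),\\
\cT(\vw,e)&=\{j:\|\vz_j(\vw)\|_2>\gamma e\}.
\end{align*}

A \emph{refinement step} at level $e>0$ maps $\vw$ to a list of new estimates. Let $\cT=\cT(\vw,e)$. If $|\cT|>\kappa K$, the list is empty. Otherwise, let $\cV$ be the span of the eigenvectors of $\bE_\cT$ whose eigenvalues exceed $\gamma^2/6$ in modulus. Let $\cH\subset\cV$ be a finite cubic grid, specified in Appendix~\ref{app:main}, that approximates every point of $\cV$ of norm at most $3\rho\sqrt Ke$ to within $\gamma^2\sqrt Ke/2$. For each $\vh\in\cH$ and each multiple $\tau\in(0,e]$ of $\gamma e$, we form
\begin{align}\label{eq:step}
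\vm=(\bQ^H\vy)_\cT-\bE_\cT\vw-\vh
\end{align}
and list the soft-thresholded vector $\vw'$ with blocks $\vw'_j=(1-\tau/\|\vm_j\|_2)_+\vm_j$, where $\vw_j'=\mathbf0$ if $\vm_j=\mathbf0$.

The routine $\Refine(\vw,e,e')$ starts from the list $\{\vw\}$. While $e>e'$, it replaces every member of the list by the output of its refinement step at level $e$, and then multiplies $e$ by $1-\gamma$. Algorithm~\ref{alg:brmp} gives the complete method.

\begin{algorithm}[tp]
\caption{Branching Matching Pursuit (BrMP)}
\label{alg:brmp}
\begin{algorithmic}[1]
\STATE \textbf{input} $\bQ$, $\vy$, $K$, $\eta$, and $\varepsilon$
\STATE \textbf{initialize} $\cF=\varnothing$ and a queue holding the empty set
\WHILE{the queue holds a set $\Omega$ with $|\Omega|\le K$}
\STATE remove $\Omega$ from the queue
\STATE let $\vw$ minimize $\|\vy-\bQ\vw\|_2$ subject to $\vw=\vw_\Omega$
\STATE $\vr=\vy-\bQ\vw$ and $\lambda=\max_j\|\bQ_j^H\vr\|_2$
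\IF{$\lambda\le\Lambda\eta$}
\FOR{$\vw'$ in $\Refine(\vw,13\Lambda\eta,e_1)$}
\STATE add $\cT(\vw',e_1)$ to $\cF$ if $|\cT(\vw',e_1)|\le\kappa K$
\ENDFOR
\ELSIF{$\|\vr\|_2\le\sqrt K\lambda/8$}
\STATE enqueue $\Omega\cup\{j\}$ for one $j$ with $\|\bQ_j^H\vr\|_2=\lambda$
\ELSE
\FOR{$\vw'$ in $\Refine(\vw,13\lambda,\lambda/50)$}
\STATE $\Omega'=\Omega\cup\{j:\|\vz_j(\vw')\|_2>\lambda/40\}$
\STATE enqueue $\Omega'$ if $|\Omega'\setminus\Omega|\ge K/40000$
\ENDFOR
\ENDIF
\ENDWHILE
\RETURN $\cF$
\end{algorithmic}
\end{algorithm}

The constant in~\eqref{eq:main} arises as follows. Suppose that $a/\mu$ used blocks are hidden outside $\cT$ and that $b/\mu$ lie in $\cT$. The interference among blocks of $\cT$ is close to the space $\cV$, whose dimension is bounded, so it can be guessed and subtracted. The hidden blocks have norm at most about $e$ and cause interference $ae$. Thresholding then leaves an error of $2ae$ on each used block of $\cT$. The new interference level is thus $a(1+2b)e$, and $a(1+2b)<1$ whenever $a+b<\sqrt2-1/2$. The dynamic range plays no role, because BrMP branches only when a fixed fraction of $K$ blocks can be found at once.

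The same scalar inequality underlies the $\ell_1$-recovery threshold of Elad and Bruckstein for two orthonormal bases~\cite{elad}, shown to be tight in~\cite{feuer}. There, the matrix supplies the split into two parts and the sparse solution is unique. Here, the split depends on the data and there may be many solutions. We also borrow three general techniques: tree search in matching pursuit~\cite{kwon}, coherence analysis of iterative thresholding~\cite{maleki}, and enumeration of a dominant eigenspace~\cite{arora}.

\section{Impossibility Results}
We now show that the constants in Theorem~\ref{thm:main} are optimal, even for detectors of unlimited complexity. We treat the sparsity first and the remaining assumptions afterwards. The proofs are in Appendices~\ref{app:converse} and~\ref{app:limits}.

\subsection{The Sparsity Threshold}
\begin{thm}\label{thm:converse}
Let $\varepsilon>0$ and $d\ge1$. There is a sequence of matrices $\bA$ with orthonormal blocks of size $d$, integers $K\to\infty$, and vectors $\vy$, such that $B\ge K^2$,
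\begin{align*}
K\mu\le\sqrt2-\tfrac12+\varepsilon,
\end{align*}
and every block is used by some solution of $\bA\vx=\vy$ with at most $K$ used blocks. Each of these solutions satisfies $\delta\mu\le1+\varepsilon$, and the norms of its used blocks are within a factor $3/2$ of each other. Every randomized detector fails on one of them with probability at least $3K/(4B)$.

The matrices can be chosen (a) with $\rho=2$, or (b) as tight frames for which $\rho=N/M$ has a finite limit larger than one.
\end{thm}

A blind guess fails with probability at most $K/B$. The best worst-case error probability thus jumps from zero to nearly that of guessing at $K\mu=\sqrt2-1/2$. By (a), the threshold is exact under every fixed upper bound on $\rho$ that is at least two. By (b), it does not improve for the class of tight frames with bounded undersampling. Since $\delta\mu\le1+\varepsilon$ in these examples, the limiting condition $\delta\mu<1$ in~\eqref{eq:zdsimple} is also optimal among all detectors.

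\subsection{Noise, Frame Bound, and Support Recovery}
\begin{prop}\label{prop:limits}
The following statements hold.
\begin{enumerate}
\item[(i)] For every $\bA$ and $\eta>0$, no detector succeeds for all signals with $\min_{j\in\cU}\|\bA_j\vx_j\|_2\ge\eta$.
\item[(ii)] For every $K\ge2$ and every multiple $B>K$ of $K$, there is a matrix with $d=1$ and $\mu=1/(2K-1)$ for which no detector always succeeds, even if $\eta=0$.
\item[(iii)] There are tight frames with $d=1$, $\rho\to2$, $K\to\infty$, and $K\mu\to1/2$ for which two nonzero $K$-sparse signals with disjoint supports have the same noiseless measurements.
\end{enumerate}
\end{prop}

Part (i) shows that the leading constant in~\eqref{eq:noise} is optimal. By (ii), coherence alone cannot give a guarantee beyond $K\mu\approx1/2$; related examples appear in \cite[Lem.~5.1]{abokhamis}. By (iii), a bounded $\rho$ does not move the threshold for support recovery. Hence, for $1/2<K\mu<\sqrt2-1/2$, whitespace detection is strictly easier than support recovery in the worst case.

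\section{Conclusions}
For sensing matrices of bounded spectral norm and block size, unused blocks can be identified with certainty up to $K\mu=\sqrt2-1/2$ and no further. Below this threshold the dynamic range is irrelevant, and the used blocks asymptotically need only exceed the noise norm.

Several questions remain. We do not know whether $C$ can be made polynomial in $1/\varepsilon$, $\rho$, and $d$, or what the threshold is when $\rho$ or $d$ grows polynomially with $K$. We have also not analyzed the cumulative correlation rule of LMP~\cite{lmp}.

\appendices

\section{Proof of Proposition~\ref{prop:zd}}\label{app:zd}
As in~\cite{lmp}, every used block $j$ satisfies
\begin{align*}
\|\bQ_j^H\vy\|_2&\ge\sigma_{\min}\|\vx_j\|_2-\mu_B(\|\vx\|_1-\|\vx_j\|_2)-\|\vn\|_2\\
&\ge(\sigma_{\min}+\mu_B)\|\vx_{\min}\|_2-I,
\end{align*}
and every unused block has correlation at most $I$. In addition, $\sum_{i=1}^B\|\bQ_i^H\vy\|_2^2\le\rho\|\vy\|_2^2$. The smallest correlation is therefore at most $\min\{I,\sqrt{\rho/B}\|\vy\|_2\}$. By~\eqref{eq:zd}, no used block attains it. \hfill$\square$

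\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminaries}
Put $\alpha=\sqrt2-1/2-\varepsilon$ and $\nu=\alpha/K$. Then $\mu\le\nu$, $1-\alpha>1/12$, and $\gamma\le1/100$. The diagonal blocks of $\bE$ vanish and its eigenvalues lie in $[-1,\rho-1]$, so
\begin{align}\label{eq:E}
\|\bE\vv\|_\infty\le\nu\|\vv\|_1\quad\text{and}\quad\|\bE\|_2\le\rho .
\end{align}
If $\vv$ has at most $K$ nonzero blocks, then $|\vv^H\bE\vv|\le\nu\|\vv\|_1^2\le\alpha\|\vv\|_2^2$, and hence
\begin{align}\label{eq:gram}
\tfrac1{12}\|\vv\|_2^2\le\|\bQ\vv\|_2^2\le2\|\vv\|_2^2 .
\end{align}
The vector $\vxi=\bQ^H\vn$ satisfies
\begin{align}\label{eq:xi}
\|\vxi\|_\infty\le\eta\quad\text{and}\quad\|\vxi\|_2\le\sqrt\rho\,\eta=\gamma^2\sqrt Ke_0 .
\end{align}

\begin{definition}
A vector $\vw$ is $e$-accurate if $\nu\|\vu-\vw\|_1\le e$ and $\|\vu-\vw\|_2\le3\sqrt Ke$.
\end{definition}

Let $\vw$ be $e$-accurate with $e\ge e_0$. From $\vz(\vw)-\vu=\bE(\vu-\vw)+\vxi$ we obtain
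\begin{align}\label{eq:z}
\|\vz_j(\vw)-\vu_j\|_2\le e+\|\vxi_j\|_2\le e+\eta
\end{align}
for all $j$, as well as $\|\vz(\vw)-\vu\|_2\le4\rho\sqrt Ke$. By the latter bound, $\cT(\vw,e)$ contains at most $16\rho^2K/\gamma^2$ unused blocks (and none if $e=0$). Therefore,
\begin{align}\label{eq:T}
|\cT(\vw,e)|\le\kappa K .
\end{align}

\subsection{The Refinement Step}
\begin{lem}\label{lem:step}
A refinement step returns at most $C_0$ vectors, where $C_0$ depends only on $\varepsilon$, $\rho$, and $d$. If $e>0$, $e\ge e_0$, and $\vw$ is $e$-accurate, then the step at level $e$ returns a $(1-\gamma)e$-accurate vector.
\end{lem}

\begin{proof}
\emph{List size.} We may assume $|\cT|\le\kappa K$. Every block of $\bE$ has squared Frobenius norm at most $d\nu^2$, so $\|\bE_\cT\|_F^2\le|\cT|^2d\nu^2\le d\kappa^2$. It follows that
\begin{align*}
\dim\cV\le D=36d\kappa^2/\gamma^4 .
\end{align*}
Fix an orthonormal basis of $\cV$ and let $s=\gamma^2\sqrt Ke/\sqrt{2D}$. The grid $\cH$ consists of the points whose coordinates have real and imaginary parts that are multiples of $s$ of modulus at most $3\rho\sqrt Ke+s$. Rounding costs at most $\sqrt{2D}\,s/2=\gamma^2\sqrt Ke/2$, as required. There are at most $1/\gamma$ values of $\tau$, so we may take
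\begin{align*}
C_0=\gamma^{-1}\big(3+6\rho\sqrt{2D}/\gamma^2\big)^{2D}.
\end{align*}

\emph{Hidden blocks.} Now let $\vw$ be $e$-accurate with $e\ge e_0$. By~\eqref{eq:T}, the step does not return the empty list. Put
\begin{align*}
\cP=\cU\setminus\cT,\quad a=\nu|\cP|,\quad b=\nu|\cU\cap\cT|,
\end{align*}
so that $a+b\le\alpha$. By~\eqref{eq:z} and the definition of $\cT$,
\begin{align}\label{eq:errP}
\|\vu_j\|_2\le(1+\gamma)e+\|\vxi_j\|_2,\quad j\in\cP .
\end{align}
Summing over $\cP$ and using~\eqref{eq:xi} and $\nu K<1$ gives
\begin{align}\label{eq:hidden}
\nu\|\vu_\cP\|_1\le a(1+\gamma)e+\nu\sqrt K\|\vxi\|_2\le(a+2\gamma)e .
\end{align}

\emph{Choice of $\vh$ and $\tau$.} The component of $\bE_\cT(\vu-\vw)$ orthogonal to $\cV$ has norm at most $(\gamma^2/6)\cdot3\sqrt Ke$. Its component in $\cV$ has norm at most $3\rho\sqrt Ke$. Hence some $\vh\in\cH$ satisfies $\|\bE_\cT(\vu-\vw)-\vh\|_2\le\gamma^2\sqrt Ke$. Since $\bQ^H\vy=\vu+\bE\vu+\vxi$ and $\vu=\vu_\cT+\vu_\cP$, the corresponding vector~\eqref{eq:step} is
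\begin{align*}
\vm=\vu_\cT+(\bE\vu_\cP)_\cT+\vf,
\end{align*}
where $\vf=\bE_\cT(\vu-\vw)-\vh+\vxi_\cT$ has $\|\vf\|_2\le2\gamma^2\sqrt Ke$. All vectors of $\cV$ vanish outside $\cT$, and so do $\vf$ and $\vm$. By~\eqref{eq:E} and~\eqref{eq:hidden},
\begin{align*}
\|\vm_j-\vu_j\|_2\le(a+2\gamma)e+\|\vf_j\|_2,\quad j\in\cT .
\end{align*}
As $a+4\gamma<1$, one of the thresholds satisfies $(a+3\gamma)e\le\tau\le(a+4\gamma)e$. Let $\vw'$ be the output for this pair $(\vh,\tau)$.

\emph{The new error.} Soft thresholding moves a block by at most $\tau$. For $j\in\cU\cap\cT$, we thus have
\begin{align}\label{eq:errU}
\|\vw'_j-\vu_j\|_2\le(2a+6\gamma)e+\|\vf_j\|_2 .
\end{align}
For $j\in\cT\setminus\cU$, we have $\vu_j=\mathbf0$ and
\begin{align}\label{eq:errN}
\|\vw'_j\|_2\le(\|\vf_j\|_2-\gamma e)_+\le\frac{\|\vf_j\|_2^2}{4\gamma e}.
\end{align}
Outside $\cT$, the error $\vu-\vw'$ equals $\vu_\cP$. Adding \eqref{eq:hidden}, \eqref{eq:errU}, and~\eqref{eq:errN} over the respective blocks yields
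\begin{align*}
\nu\|\vu-\vw'\|_1&\le(a+2\gamma)e+b(2a+6\gamma)e\\
&\quad+\nu\sqrt K\|\vf\|_2+\frac{\nu\|\vf\|_2^2}{4\gamma e}\\
&\le\big(a(1+2b)+8\gamma+2\gamma^2+\gamma^3\big)e .
\end{align*}
The arithmetic--geometric mean inequality for $2a$ and $1+2b$ gives
\begin{align*}
a(1+2b)\le\frac{(1+2\alpha)^2}8=\Big(1-\frac\varepsilon{\sqrt2}\Big)^2\le1-10\gamma .
\end{align*}
Consequently, $\nu\|\vu-\vw'\|_1\le(1-\gamma)e$. Finally, $1+\gamma$ and $2a+6\gamma$ are both less than $2$. By \eqref{eq:errP}, \eqref{eq:errU}, and the first inequality in~\eqref{eq:errN},
\begin{align*}
\|\vu-\vw'\|_2&\le2\sqrt Ke+\|\vf\|_2+\|\vxi\|_2\\
&\le(2+3\gamma^2)\sqrt Ke\le3\sqrt K(1-\gamma)e .\qedhere
\end{align*}
\end{proof}

Let $e\ge e'>0$. Iterating Lemma~\ref{lem:step} shows that $\Refine(\vw,e,e')$ returns at most $C_0^{\lceil\gamma^{-1}\log(e/e')\rceil}$ vectors. If $\vw$ is $e$-accurate and $e'\ge e_0$, then one of them is $e'$-accurate, because every step takes place at a level above $e'$. If $e=e'=0$, the routine returns $\{\vw\}$.

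\subsection{Size of the Output}
The sets processed by Algorithm~\ref{alg:brmp} form a tree with root $\varnothing$. We call a node \emph{terminal}, \emph{greedy}, or \emph{branching} according to which of the three cases of the algorithm applies. Every child is strictly larger than its parent. At a greedy node, this holds because $\lambda>0$ while $\bQ_j^H\vr=\mathbf0$ for $j\in\Omega$.

A path from the root therefore has at most $K$ edges, and at most $40000$ of them leave a branching node. A greedy node has at most one child, and a branching node has at most $C_1=C_0^{\lceil\gamma^{-1}\log650\rceil}$ children. The tree thus has at most $C_1^{40000}$ leaves and at most $(K+1)C_1^{40000}$ nodes.

Terminal nodes are leaves. Since $e_1\ge\gamma\eta$, each of them examines at most $C_2=C_0^{\lceil\gamma^{-1}\log(13\Lambda/\gamma)\rceil}$ vectors. Hence $|\cF|\le CK$ with $C=\kappa C_2C_1^{40000}$. Every node needs one least-squares solve and a bounded number of refinement steps, which proves the complexity claim.

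\subsection{Correctness}
We show that a node $\Omega\subseteq\cU$ either is terminal, in which case~\eqref{eq:noise} holds for all $j\notin\cF$, or has a child contained in $\cU$. The root is contained in $\cU$ and the tree is finite, so this proves the theorem.

Let $\Omega\subseteq\cU$ and $\vv=\vu-\vw$. Then $\vv$ is supported on $\cU$, and
\begin{align}\label{eq:res}
\vr=\bQ\vv+\vn,\qquad\bQ^H\vr=\vv+\bE\vv+\vxi .
\end{align}
By~\eqref{eq:E}, $\|\vv\|_\infty\le\lambda+\alpha\|\vv\|_\infty+\eta$, and therefore
\begin{align}\label{eq:vinf}
\|\vv\|_\infty\le12(\lambda+\eta).
\end{align}
As $|\cU|\le K$, the vector $\vw$ is $12(\lambda+\eta)$-accurate.

\emph{Terminal node.} Here $\lambda\le\Lambda\eta$, so $\vw$ is $13\Lambda\eta$-accurate. Since $e_1\ge e_0$, the refined list contains an $e_1$-accurate vector $\vw'$. (If $\eta=0$, this vector is $\vw=\vu$.) By~\eqref{eq:T}, the set $\cT(\vw',e_1)$ is added to $\cF$. For $j\notin\cF$, inequality~\eqref{eq:z} gives
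\begin{align*}
\|\vu_j\|_2\le(1+\gamma)e_1+\eta\le(1+2\gamma)\eta+2e_0,
\end{align*}
which implies~\eqref{eq:noise}.

In the other two cases, $\lambda>\Lambda\eta$. Hence $\eta<\lambda/200$ and $e_0<\lambda/50$.

\emph{Greedy node.} Suppose that the selected index $j$ is not in $\cU$. Then $\vv_j=\mathbf0$, so \eqref{eq:res}, \eqref{eq:E}, and~\eqref{eq:gram} give
\begin{align*}
\lambda&\le\nu\sqrt K\|\vv\|_2+\eta\le\sqrt{12/K}\,(\|\vr\|_2+\eta)+\eta\\
&\le\tfrac{\sqrt{12}}8\lambda+5\eta<\lambda .
\end{align*}
This is a contradiction, so the child is contained in $\cU$.

\emph{Branching node.} By the optimality of $\vw$ and by~\eqref{eq:gram},
\begin{align*}
\sqrt K\lambda/8<\|\vr\|_2\le\|\vy-\bQ\vu_\Omega\|_2\le\sqrt2\|\vu_{\cU\setminus\Omega}\|_2+\eta .
\end{align*}
Thus $\|\vu_{\cU\setminus\Omega}\|_2^2\ge\frac12(\frac18-\frac1{200})^2K\lambda^2=0.0072K\lambda^2$. For $j\notin\Omega$ we have $\vu_j=\vv_j$, so $\|\vu_j\|_2\le13\lambda$ by~\eqref{eq:vinf}. Let $J$ be the number of $j\in\cU\setminus\Omega$ with $\|\vu_j\|_2>\lambda/20$. Then
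\begin{align*}
0.0072K\le K/400+169J,
\end{align*}
so $J\ge K/40000$.

Since $\vw$ is $13\lambda$-accurate and $\lambda/50>e_0$, the refined list contains a $\lambda/50$-accurate vector $\vw'$. By~\eqref{eq:z},
\begin{align*}
\|\vz(\vw')-\vu\|_\infty\le\lambda/50+\lambda/200=\lambda/40 .
\end{align*}
The associated set $\Omega'$ therefore contains no unused block and contains all $J$ blocks counted above. It is enqueued and has at most $K$ elements, so it is the required child. \hfill$\square$

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
It suffices to treat $d=1$. For larger $d$, we replace $\bA$ by $\bA\otimes\bI_d$ and tensor $\vx$ and $\vy$ with a fixed unit vector. This preserves $\mu$, $\rho$, tightness, and all block norms.

\subsection{Ingredients}
In case (a), let $g=1$. In case (b), fix a power of two $g\ge\max\{4,1/\varepsilon\}$. Let $q\to\infty$ through powers of two. By the prime number theorem, we can choose odd primes $k>g$ with $k/q\to1/2$. Put
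\begin{align*}
t=\lfloor(1-1/\sqrt2)q\rfloor,\quad L=\sqrt{kq},\quad R=gq,
\end{align*}
and $K=k+\lfloor t/2\rfloor$. Then
\begin{align}\label{eq:limits}
\frac kL\to\frac1{\sqrt2},\quad\frac tL\to\sqrt2-1,\quad\frac KL\to\sqrt2-\frac12 .
\end{align}

We use three families of vectors. First, since $q$ is a prime power, $\CC^q$ has $q+1$ orthonormal bases such that vectors from different bases have inner products of modulus $q^{-1/2}$~\cite{wootters}. Take $g$ of them, $\{\vphi_{c,s}\}_{s=1}^q$ for $c=1,\ldots,g$.

Second, let $\omega$ be a primitive $k$th root of unity. For $c=1,\ldots,g$ and $i=1,\ldots,k$, define the unit vectors
\begin{align*}
\vpsi_{c,i}=(k-1)^{-1/2}\big(\omega^{cp^2+ip}\big)_{p=1}^{k-1}\in\CC^{k-1}.
\end{align*}
Orthogonality of characters gives
\begin{align}\label{eq:simplex}
\sum_i\vpsi_{c,i}=\mathbf0,\qquad\sum_i\vpsi_{c,i}\vpsi_{c,i}^H=\frac k{k-1}\bI,
\end{align}
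and $\vpsi_{c,i}^H\vpsi_{c,i'}=-1/(k-1)$ for $i\ne i'$. A complete quadratic Gauss sum has modulus $\sqrt k$, so for $c\ne c'$,
\begin{align}\label{eq:gauss}
|\vpsi_{c,i}^H\vpsi_{c',i'}|\le\frac{\sqrt k+1}{k-1}=\frac1{\sqrt k-1}.
\end{align}
These are approximate versions of the mutually unbiased simplices in~\cite{schmitt}. Tensor products with such systems are used to construct frames in~\cite{mayo}.

Third, choose $t$ distinct columns of a real $R\times R$ Hadamard matrix, and let $\vp_l\in\{\pm1\}^t$ be the $R$ rows of the resulting submatrix. Then $\sum_l\vp_l\vp_l^T=R\bI$. If the columns are chosen uniformly at random and $l\neq l'$, then $\vp_l^T\vp_{l'}$ is a sum of $t$ samples drawn without replacement from a balanced $\pm1$ population. By Hoeffding's inequality~\cite{hoeffding}, its modulus exceeds $x$ with probability at most $2\exp(-x^2/(2t))$. A union bound over the fewer than $R^2/2$ pairs provides a choice with
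\begin{align}\label{eq:patterns}
|\vp_l^T\vp_{l'}|\le2\sqrt{t\log R}=o(L)\quad\text{for all } l\ne l'.
\end{align}

\subsection{The Matrix}
Identify the indices $l$ with the $R$ pairs $(c,s)$, and let $g'=gk/(k-1)$. Define $\theta>0$ by
\begin{align*}
\theta^2=\frac1{L^2}\ \text{ in case (a)},\qquad\theta^2=\frac{g'-1}{Rk+g't}\ \text{ in case (b)}.
\end{align*}
Then $\theta^2L^2\to\vartheta$, where $\vartheta=1$ in case (a) and $\vartheta=1-1/g$ in case (b). Let $\beta=\sqrt{1-t\theta^2}$, which tends to $1$.

The matrix $\bA$ has $M=t+(k-1)q$ rows and $B=t+Rk$ unit-norm columns. These are the first $t$ standard basis vectors of $\CC^M$ and, for each $l=(c,s)$, the \emph{group} of $k$ columns
\begin{align*}
\va_{l,i}=\begin{bmatrix}\theta\,\vp_l\\ \beta\,\vpsi_{c,i}\otimes\vphi_{c,s}\end{bmatrix},\quad i=1,\ldots,k .
\end{align*}
For large $q$, we have $B\ge L^2\ge K^2$. By~\eqref{eq:simplex},
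\begin{align*}
\bA\bA^H=\begin{bmatrix}(1+Rk\theta^2)\bI&\mathbf0\\ \mathbf0&\beta^2g'\bI\end{bmatrix}.
\end{align*}
In case (a), the two scalars are $2$ and $\beta^2k/(k-1)<2$, so $\rho=2$. In case (b), they are equal by the choice of $\theta$, so $\bA$ is a tight frame with $\rho\to g$.

Three kinds of inner products between distinct columns can be nonzero. A basis vector and a group column have an inner product of modulus $\theta\le(1+o(1))/L$. Two columns of the same group have inner product
\begin{align*}
t\theta^2-\frac{\beta^2}{k-1}=-\frac{1+(\sqrt2-1)(1-\vartheta)+o(1)}L .
\end{align*}
For columns of different groups, the tensor parts are orthogonal if $c=c'$ and are controlled by~\eqref{eq:gauss} otherwise. With~\eqref{eq:patterns}, the modulus of the inner product is at most
\begin{align*}
2\theta^2\sqrt{t\log R}+\frac1{(\sqrt k-1)\sqrt q}=\frac{1+o(1)}L .
\end{align*}
Since $1-\vartheta\le\varepsilon$, we get $\mu L\le1+\varepsilon/2$ for large $q$. Together with~\eqref{eq:limits}, this gives $K\mu\le\sqrt2-1/2+\varepsilon$ for large $q$.

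\subsection{The Ambiguous Measurement}
Let $\vy$ equal $k\theta$ in its first $t$ entries and zero elsewhere. One solution of $\bA\vx=\vy$ puts the coefficient $k\theta$ on all $t$ basis vectors. Its sparsity and its dynamic range both equal $t\le k$.

By~\eqref{eq:simplex}, the columns of group $l$ sum to the vector with upper part $k\theta\vp_l$ and lower part zero. Choose $\zeta\in\{\pm1\}$ so that at most $t/2$ entries of $\zeta\vp_l$ are negative. Put the coefficient $\zeta$ on every column of group $l$, and the coefficients $k\theta(\mathbf1-\zeta\vp_l)$ on the basis vectors. This is a solution with at most $K$ nonzero entries. Their moduli are $1$ and $2k\theta$, and $2k\theta\to\sqrt{2\vartheta}\in(1,3/2)$. By~\eqref{eq:limits}, its dynamic range is
\begin{align*}
\delta\le k(1+t\theta)\le(1+o(1))L .
\end{align*}
Hence all $R+1$ solutions satisfy $\delta\mu\le1+\varepsilon$ for large $q$.

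The supports of these solutions cover all $B$ columns. Whatever the output distribution of a detector on input $\vy$, one of the supports has probability at least $1/(R+1)=(1+o(1))k/B$. Since $k/K\to1/(2-1/\sqrt2)>3/4$, this is at least $3K/(4B)$ for large $q$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}
(i) For any $j$, let only block $j$ be used, with $\|\bA_j\vx_j\|_2=\eta$, and let $\vn=-\bA_j\vx_j$. Each of these cases produces $\vy=\mathbf0$, so every answer is wrong in one of them.

(ii) Let $\mu=1/(2K-1)$. For $l=1,\ldots,B/K$, let $\vs_{l,1},\ldots,\vs_{l,K}$ be unit vectors with sum zero and pairwise inner products $-1/(K-1)$. Place these simplices in mutually orthogonal subspaces, all orthogonal to a unit vector $\vs_0$. Take the columns $\sqrt\mu\,\vs_0+\sqrt{1-\mu}\,\vs_{l,i}$. Their inner products are $\mu$ for different $l$, and $\mu-(1-\mu)/(K-1)=-\mu$ for equal $l$. For each $l$, the $K$ columns sum to the same vector $K\sqrt\mu\,\vs_0$. Thus every column is used by a $K$-sparse representation of this vector.

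(iii) Take the vectors $\vpsi_{c,i}\otimes\vphi_{c,s}$ of Appendix~\ref{app:converse}, now with $g=2$, a prime $k\to\infty$, and a power of two $q\ge4k$. By~\eqref{eq:simplex} and~\eqref{eq:gauss}, they form a tight frame with $\rho=2k/(k-1)$ and $\mu=1/(k-1)$. For fixed $(c,s)$, the $k$ vectors sum to zero. Splitting this relation into two parts of size at most $K=(k+1)/2$ gives the two signals. \hfill$\square$

\end{document}
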